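# Restarted Riemannian SAM: Convergence Beyond $T^{-2/3}$ on Compact Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

Yun and Yang state that Riemannian sharpness-aware minimization (SAM) reduces the expected squared gradient norm to $O(T^{-1/2})$ when its ascent radius decays like $T^{-1/6}$. We keep their assumptions, ascent step and sharpness correction, and change the remaining part of the descent step. With $\widetilde O(T)$ stochastic gradients, the resulting method has rate $T^{-2/3}$ on every manifold, even at a constant radius. Our main result is that a restarted version is polynomially faster on every compact connected manifold of dimension $d\ge2$. Its rate is $T^{-\beta_d}$, where
$$\beta_d=\frac{2(d^2+11d-16)}{(d+8)(3d-4)}=\frac23+\frac{26}{9d}+O(d^{-2}).$$
We also prove a lower bound for all algorithms on the $d$-dimensional sphere, whose exponent has the same expansion. The coefficient $26/9$ is therefore optimal.

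## 1 Introduction

Many learning problems constrain their parameters to a manifold, such as a sphere, a Stiefel manifold or a hyperbolic space. Yun and Yang [1] extended SAM [2] to this setting. Their main theorem states the rate $O(T^{-1/2})$ for a constant batch size, a descent learning rate of order $T^{-1/2}$ and an ascent radius of order $T^{-1/6}$.

Euclidean analyses of stochastic SAM obtain this rate with a smaller radius [3, 4]. Si and Yun [5] showed that a radius $\rho$ leaves an error of order $\rho^2$. Their obstruction also applies to the statement in [1], as we explain in Section 3.1. With exact gradients, the error can be removed by shrinking or clipping the radius [6, 7].

Faster rates are known for Riemannian methods that have no ascent step. Recursive variance reduction gives $T^{-2/3}$, up to logarithms in some versions [8, 9, 10]. This rate is usually called optimal because of the lower bound of Arjevani et al. [11]. That bound concerns Euclidean spaces of growing dimension, so it does not settle the question on a given compact manifold. For exact oracles, fixed dimension is known to help on bounded domains [12, 13], and [14] studies the additional power of randomization. Here we quantify the corresponding gain for stochastic gradients.

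We make the following contributions.

- We give a base optimizer for Riemannian SAM that has no error floor. It attains $T^{-2/3}$ under the hypotheses of [1], with either the radius of [1] or a constant radius.
- On every compact connected manifold of dimension $d\ge2$, we show that two runs of this optimizer from suitably chosen points attain $T^{-\beta_d}$, with $\beta_d>2/3$.
- We prove that on spheres no algorithm can improve this exponent by more than $O(d^{-2})$.

## 2 Preliminaries

### 2.1 Riemannian Geometry for Optimization

Let $\mathcal M$ be a Riemannian manifold without boundary, with distance $\operatorname{dist}$.

**Definition 1** (Retraction and transport). A retraction is a smooth map $(w,\zeta)\mapsto \mathrm R_w(\zeta)$ from the tangent bundle to $\mathcal M$ with $\mathrm R_w(0)=w$ and $D\mathrm R_w(0)=\mathrm{Id}$. As in [1], each step $z=\mathrm R_w(\zeta)$ comes with a linear isometry $\mathcal T_z^w:\mathrm T_z\mathcal M\to \mathrm T_w\mathcal M$.

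**Definition 2** (Retraction distance). Consider finite chains from $x$ to $y$ in which consecutive points are related by a retraction step $\zeta_i$, in either direction. The infimum of $\sum_i\|\zeta_i\|$ over these chains is denoted by $D(x,y)$. It is symmetric and satisfies the triangle inequality.

**Definition 3** (Net). An $s$-net is a maximal set of points whose pairwise distances are at least $s$. Every point of $\mathcal M$ is within distance $s$ of it.

We use two standard facts about compact manifolds of dimension $d$. First, an $s$-net has $O(s^{-d})$ points, and $O(1)$ of them lie in any ball of radius $9s$. Second, as $r\to0$, the map $\mathrm R_w$ restricted to the tangent ball of radius $r$ is $(1+o(1))$-bi-Lipschitz and covers the ball $B(w,r/2)$, uniformly in $w$.

### 2.2 Stochastic Riemannian Optimization

The objective is $\mathcal L(w)=\mathbb E_\xi\,\mathcal L(w;\xi)$. An algorithm can draw independent samples $\xi$. One *gradient evaluation* returns $\operatorname{grad}\mathcal L(w;\xi)$ for a chosen point and any sample drawn so far. Function values are not available, and geometric computations are not counted. The notation $\widetilde O$ hides powers of $\log T$.

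## 3 Restarted Sharpness-Aware Minimization on Riemannian Manifolds

Given a minibatch $\mathcal S$ of constant size $b$, the method of [1] computes
$$g_t=\operatorname{grad}\mathcal L(w_t;\mathcal S),\qquad w_t^{adv}=\mathrm R_{w_t}\Big(\rho\frac{g_t}{\|g_t\|}\Big),\qquad g_t^{adv}=\mathcal T_{w_t^{adv}}^{w_t}\operatorname{grad}\mathcal L(w_t^{adv};\mathcal S),\tag{1}$$
where $0/0=0$. The SAM gradient $g_t^{adv}$ is the sum of $g_t$ and the *sharpness correction* $g_t^{adv}-g_t$. We keep the correction and replace $g_t$ by a normalized estimate of the full gradient. Below, $L$ is the smoothness constant of Section 4.

---

**Algorithm 1** Riemannian SAM with a normalized base step

**Input:** starting point $w_0$, learning rate $\alpha$, radius $\rho$, accuracy $\varepsilon$, target decrease $\Gamma$.

For $t=0,\dots,\lceil\Gamma/(\alpha L\rho\varepsilon)\rceil-1$:

1. Compute an estimate $v_t$ of $\operatorname{grad}\mathcal L(w_t)$ to accuracy $\varepsilon$, as in Lemma 3.
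2. If $\|v_t\|\le9\varepsilon$, stop and *accept* $w_t$.
3. Draw a minibatch and compute (1).
4. Set $w_{t+1}=\mathrm R_{w_t}\big(-\alpha\,[\,g_t^{adv}-g_t+2L\rho\,v_t/\|v_t\|\,]\big)$.

**Output:** the accepted point, or the last iterate if none is accepted.

---

The cost of a run grows with $\Gamma$. On a compact manifold, we choose starting points for which a very small $\Gamma$ suffices.

---

**Algorithm 2** Restarted Riemannian SAM

**Input:** $\alpha,\rho,\varepsilon$ and a resolution $h$. Set $s=\sqrt{h/(8L)}$. Fix an $s$-net $\mathcal N$ and a reference point $o$.

When it is first needed, compute an estimate $\widehat{\mathcal L}(p)$ of $\mathcal L(p)-\mathcal L(o)$ to accuracy $h$, as in Lemma 5.

1. Draw $\lceil\sqrt{|\mathcal N|}\rceil$ independent uniform net points. Let $x_1$ minimize $\widehat{\mathcal L}$ among them.
2. Run Algorithm 1 from $x_1$ with $\Gamma=9h$. If it accepts a point, output that point. Otherwise let $x_2$ be its last iterate.
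3. Call $p\in\mathcal N$ *low* if $\widehat{\mathcal L}(p)\le\widehat{\mathcal L}(x_1)-3h$. Start from the low points within distance $4s$ of $x_2$. By graph search, find the set $\mathcal C$ of points reachable through low points by hops of length at most $9s$.
4. Let $x_3$ minimize $\widehat{\mathcal L}$ on $\mathcal C$. Run Algorithm 1 from $x_3$ with $\Gamma=9h$ and return its output.

In step 3, abort and output $x_2$ if $\mathcal C$ is empty, or as soon as more than $M=\lceil4\sqrt{|\mathcal N|}\log T\rceil$ low points have been found.

---

**Remarks on the algorithms.** Several ingredients come from earlier work. Separate weights for the two parts of the SAM gradient appear in [15]. Rescaling a descent direction so that it dominates a regularizing direction is related to the dynamic barrier method [16]. The gradient estimator combines nested variance reduction [17] with hierarchical nets [18]. Descending from the best of many random points is Aldous's method for local search [19]. The restart scheme is in the spirit of [12, 13, 14, 19], and we claim no priority for its noiseless analogue.

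### 3.1 Illustration: Why the Base Step Must Change

The following is an instance of the obstruction in [5]. Take $\mathcal M=\mathbb R$ and the noiseless loss $\mathcal L(w)=\rho^2\Phi(w/\rho)$. Here $\Phi$ is smooth and supported in $(-1,1)$, with $|\Phi''|\le1$ and $\Phi'(0)>0$. At $w_0=0$ the SAM gradient is $\mathcal L'(\rho)=0$. Hence SGD, momentum and Adam never move when they are fed the SAM gradient.

For $\rho=T^{-1/6}$, the squared gradient stays of order $T^{-1/3}$. Theorem 1 of [1] therefore does not hold as printed. In its proof, a term of order $\rho^2$ from Lemma 2 is carried into Lemma 3 as $\rho^3$. We use none of the estimates in that proof.

## 4 Convergence Analysis

We use the conditions of [1], with their original labels. Condition (C-1), an upper bound on second derivatives along retraction curves, is not needed.

- **(C-2)** $\mathcal L$ is differentiable and $\mathcal L(w_0)-\inf\mathcal L\le\Delta<\infty$.
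- **(C-3)** $\operatorname{grad}\mathcal L(w;\xi)$ has mean $\operatorname{grad}\mathcal L(w)$, and $\mathbb E\|\operatorname{grad}\mathcal L(w;\xi)-\operatorname{grad}\mathcal L(w)\|^2\le\sigma^2$.
- **(C-4)** $\mathcal L(\mathrm R_w(\zeta))\le\mathcal L(w)+\langle\operatorname{grad}\mathcal L(w),\zeta\rangle+\frac L2\|\zeta\|^2$.
- **(C-5)** For $z=\mathrm R_w(\zeta)$ and every $\xi$, $\|\mathcal T_z^w\operatorname{grad}\mathcal L(z;\xi)-\operatorname{grad}\mathcal L(w;\xi)\|\le L\|\zeta\|$.

The algorithms are given $L$, $\sigma$ and $\Delta$.

**Theorem 1** (Convergence). *Assume (C-2)–(C-5). Let $T$ be sufficiently large, and let $\alpha,\rho>0$ satisfy*
$$T^{-2/3}\le\alpha\rho L^2\le T^{-1/2}.\tag{2}$$
*Each of the following procedures uses $\widetilde O(T)$ gradient evaluations.*

*(a) On any manifold, Algorithm 1 with $\varepsilon=T^{-1/3}$ and $\Gamma=\Delta+1$ returns $\widetilde w$ with*
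$$\mathbb E\|\operatorname{grad}\mathcal L(\widetilde w)\|^2=O(T^{-2/3}).$$

*(b) On a compact connected manifold of dimension $d\ge2$, Algorithm 2 with $\varepsilon=T^{-\beta_d/2}$ and $h=T^{-4/(d+8)}$ returns $\widetilde w$ with*
$$\mathbb E\|\operatorname{grad}\mathcal L(\widetilde w)\|^2=O(T^{-\beta_d}),\qquad \beta_d=\frac{2(d^2+11d-16)}{(d+8)(3d-4)}.$$

*The constants and the threshold for $T$ depend only on $L,\sigma,\Delta,b$ and, in (b), on the manifold and retraction.*

**Theorem 2** (Lower bound). *Fix $d\ge13$ and $L,\sigma,\Delta>0$. Put*
$$k=\lfloor 2d/5\rfloor,\qquad \bar\beta_d=\frac{2(kd-4)}{(d-1)(3k-4)}.$$
*Equip the unit sphere $\mathbb S^d$ with the exponential map and parallel transport. For every randomized algorithm using at most $T$ gradient evaluations, there is an instance with smooth sample losses satisfying (C-1)–(C-5) on which*
$$\mathbb E\|\operatorname{grad}\mathcal L(\widetilde w)\|^2\ge T^{-\bar\beta_d-o(1)}.$$
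*The term $o(1)$ tends to zero as $T\to\infty$ and does not depend on the algorithm.*

**Theoretical implications.** With the learning rate $\alpha=1/(L\sqrt T)$ of [1], condition (2) allows every radius from $T^{-1/6}/L$ to the constant $1/L$. Larger radii are allowed with a smaller $\alpha$.

For every $d\ge2$ we have $2/3<\beta_d\le1$, and $\beta_2=1$. Part (b) thus improves on the variance-reduction rate on each sphere and each connected Stiefel manifold of dimension at least two.

**On the two bounds.** Expanding the exponents gives
$$\beta_d=\tfrac23\Big(1+\tfrac{11}d-\tfrac8d+\tfrac4{3d}\Big)+O(d^{-2}),\qquad \bar\beta_d=\tfrac23\Big(1+\tfrac1d+\tfrac4{3k}\Big)+O(d^{-2}).$$
Both equal $\frac23+\frac{26}{9d}+O(d^{-2})$. Equivalently, the minimax number of gradient evaluations needed for an $\varepsilon$-stationary point on $\mathbb S^d$ is
$$\varepsilon^{-3+13/d+O(d^{-2})}.$$
The restarts account for $12/d$ of the gain, and the reuse of gradient estimates accounts for the remaining $1/d$. The normalized base step lets the sharpness correction remain in the update without limiting the accuracy.

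## 5 Conclusion

Under the hypotheses of [1], Riemannian SAM with a modified base step converges at rate $T^{-2/3}$, even at a constant radius. With restarts it converges at rate $T^{-2/3-26/(9d)+O(d^{-2})}$ on compact manifolds, and this expansion is optimal on spheres.

The term of order $d^{-2}$ remains undetermined. The constants in the compact case depend on the manifold, so we do not claim a practical speedup in high dimension. Like the theorem of [1], our results concern stationarity and give no guarantee on flatness or generalization.

# Supplementary Materials

## A Proof of Theorem 1

**Lemma 1** (Transport along chains). *If $D(x,y)<r$, there is a linear isometry $P:\mathrm T_x\mathcal M\to\mathrm T_y\mathcal M$, independent of the loss, such that*
$$\|\operatorname{grad}\mathcal L(y;\xi)-P\operatorname{grad}\mathcal L(x;\xi)\|\le Lr\quad\text{for all }\xi.$$
*If $\mathcal M$ is compact and connected, then $D\le\operatorname{dist}$ and $\|\operatorname{grad}\mathcal L\|\le L\operatorname{diam}\mathcal M$.*

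*Proof.* Take a chain of length less than $r$. Compose its transports, inverting them where necessary, and add up the bounds (C-5).

In the compact case, subdivide a minimizing geodesic ever more finely. The local bi-Lipschitz property of $\mathrm R$ gives $D\le\operatorname{dist}$. For the last claim, take expectations in the first claim with $x$ a minimizer of $\mathcal L$. ∎

**Lemma 2** (The standard median trick). *Let a random vector have total variance at most $\varsigma^2$. From $O((1+\varsigma^2/e^2)\log T)$ independent copies, its mean can be estimated to accuracy $e$ with failure probability at most $T^{-4}$.*

*Proof.* By Chebyshev's inequality, the average of $1+\lceil36\varsigma^2/e^2\rceil$ copies is within $e/3$ of the mean with probability at least $3/4$. Form $O(\log T)$ such averages. By Hoeffding's inequality, more than half are this close, except with probability $T^{-4}$.

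Return an average that is within $2e/3$ of more than half of the averages, or an arbitrary one if none exists. On the event above such an average exists. It is within $e$ of the mean because two majorities intersect. ∎

Every application of Lemma 2 below uses fresh samples. We call it *successful* if it meets its accuracy.

**Lemma 3** (Gradient estimates). *Let $w_{t+1}=\mathrm R_{w_t}(\zeta_t)$ be generated adaptively, with $\sum_t\|\zeta_t\|\le\Lambda$ for a fixed $\Lambda\ge1$. Let $T^{-1/2}\le\varepsilon\le1$. One can compute vectors $v_t$ online such that $\|v_t-\operatorname{grad}\mathcal L(w_t)\|\le\varepsilon$ whenever all applications of Lemma 2 are successful.*

*The total cost is always $\widetilde O(\Lambda\varepsilon^{-2})$. On a compact connected manifold of dimension $d\ge2$, it is always $\widetilde O(\Lambda^\theta\varepsilon^{-2})$, where $\theta=(d-2)/(d-1)$.*

*Proof.* Put $r_i=2^{-i}$. Let $I\ge0$ be the least index with $Lr_I\le\varepsilon/2$, and put $e=\varepsilon/(2I+2)$. At each level $i\le I$ we maintain a set of anchors, each with a stored gradient estimate.

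At a new point $w$, process the levels in increasing order. If no anchor $a$ at level $i$ has $D(a,w)<r_i$, make $w$ an anchor at that level, with the following stored estimate.

- If $i=0$, estimate $\operatorname{grad}\mathcal L(w)$ to accuracy $e$ by Lemma 2.
- If $i>0$, there is an anchor $a$ at level $i-1$ with $D(a,w)<2r_i$. Take $P$ from Lemma 1. Estimate the mean of $\operatorname{grad}\mathcal L(w;\xi)-P\operatorname{grad}\mathcal L(a;\xi)$ to accuracy $e$, and add the transported estimate stored at $a$.

Finally, transport to $w$ the estimate at a level-$I$ anchor with $D(a,w)<r_I$. Its error is at most $(I+1)e+Lr_I\le\varepsilon$.

The differences sampled at level $i>0$ have norm at most $2Lr_i$. Since $r_0=1$ and $r_i=\Omega(\varepsilon)$, an anchor at any level $i$ costs $\widetilde O(r_i^2\varepsilon^{-2})$.

Let $n_i$ be the number of anchors at level $i$. Successive anchors at this level are separated by path length at least $r_i$, so $n_i\le2\Lambda/r_i$. Summing over the levels gives the first cost bound.

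In the compact case the anchors are also $r_i$-separated in $\operatorname{dist}$, so $n_i\le Cr_i^{-d}$. Since $\theta=(d-2)(1-\theta)$,
$$n_ir_i^2\le(2\Lambda r_i)^\theta(Cr_i^{2-d})^{1-\theta}=O(\Lambda^\theta).$$
This gives the second cost bound. ∎

Write $\lambda=\alpha L\rho$. In both parts of Theorem 1 we have $\varepsilon\ge T^{-1/2}$, so (2) gives $L\lambda\le\varepsilon$.

**Lemma 4** (Descent inequality). *The steps of Algorithm 1 have norm at most $3\lambda$, and their norms sum to at most $3\Gamma/\varepsilon+3\lambda$. If all estimates are successful, then the loss decreases at every step, and one of the following holds:*

- *the run accepts a point with gradient norm at most $10\varepsilon$;*
- *the run decreases the loss by at least $\Gamma$.*

*Proof.* Applying (C-5) to each sample in the minibatch gives $\|g_t^{adv}-g_t\|\le L\rho$. This proves the bounds on the steps. An accepted point has gradient norm at most $\|v_t\|+\varepsilon\le10\varepsilon$.

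If $w_t$ is not accepted, then $\|v_t\|>9\varepsilon$, and (C-4) gives
$$\mathcal L(w_{t+1})-\mathcal L(w_t)\le\lambda(\|v_t\|+\varepsilon)-2\lambda(\|v_t\|-\varepsilon)+\tfrac92L\lambda^2\le-\lambda\varepsilon.$$
A run that never accepts makes $\lceil\Gamma/(\lambda\varepsilon)\rceil$ such steps. ∎

In the next two lemmas, $\mathcal M$ is compact and connected and the parameters are those of Theorem 1(b). Direct calculation gives
$$h/\varepsilon=T^\gamma,\qquad \gamma=\frac{d(d-1)}{(d+8)(3d-4)}\in\Big(0,\frac13\Big],\qquad \theta\gamma+\beta_d=1.\tag{3}$$

**Lemma 5** (Values on the net). *Each estimate $\widehat{\mathcal L}(p)$ can be obtained from one application of Lemma 2 at cost $\widetilde O(h^{-2})$. Moreover, every $x\in\mathcal M$ has a net point $p(x)$ with*
$$\operatorname{dist}(x,p(x))\le4s,\qquad \mathcal L(p(x))\le\mathcal L(x)+h.$$

*Proof.* Let $c:[0,1]\to\mathcal M$ be a minimizing geodesic from $o$ to $p$, and let $u$ be uniform on $[0,1]$. The variable $\langle\operatorname{grad}\mathcal L(c(u);\xi),c'(u)\rangle$ has mean $\mathcal L(p)-\mathcal L(o)$. Its second moment is $O(1)$ by (C-3) and Lemma 1. This proves the first claim.

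For the second, let $\nu$ be a unit vector with $\langle\operatorname{grad}\mathcal L(x),\nu\rangle=-\|\operatorname{grad}\mathcal L(x)\|$. Choose a net point $p(x)$ within distance $s$ of $\mathrm R_x(2s\nu)$. For small $s$, we have $\operatorname{dist}(x,p(x))\le4s$ and $p(x)=\mathrm R_x(\zeta)$ with $\|\zeta-2s\nu\|\le2s$. Hence $\langle\operatorname{grad}\mathcal L(x),\zeta\rangle\le0$ and $\|\zeta\|\le4s$. By (C-4), the loss increases by at most $8Ls^2=h$. ∎

Order the net points by their true loss, breaking ties arbitrarily. Call step 1 of Algorithm 2 *successful* if it samples one of the first $M$ points. Its failure probability is at most $\exp(-M/\sqrt{|\mathcal N|})\le T^{-4}$.

**Lemma 6** (Two runs suffice). *If step 1 and all estimates are successful, Algorithm 2 outputs an accepted point.*

*Proof.* Suppose the first run does not accept. By Lemma 4, $\mathcal L(x_2)\le\mathcal L(x_1)-9h$.

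Let $p_*$ be a sampled point of least true loss. Any low point $p$ satisfies $\widehat{\mathcal L}(p)\le\widehat{\mathcal L}(p_*)-3h$, and so $\mathcal L(p)\le\mathcal L(p_*)-h$. The search therefore finds fewer than $M$ low points.

In the other direction, Lemma 5 and the accuracy of $\widehat{\mathcal L}$ give
$$\mathcal L(x)\le\mathcal L(x_1)-6h\quad\Longrightarrow\quad p(x)\text{ is declared low when examined}.\tag{4}$$
In particular $p(x_2)\in\mathcal C$, so the search does not abort. The choice of $x_3$ yields
$$\mathcal L(x_3)\le\min_{\mathcal C}\mathcal L+2h\le\mathcal L(x_2)+3h\le\mathcal L(x_1)-6h.\tag{5}$$

Let $w_t$ be the iterates of the second run. Their losses decrease, so (4) applies to all of them. By (3), $\varepsilon\le h=o(s)$, so consecutive iterates are within distance $s$ for large $T$. Thus $\operatorname{dist}(p(w_t),p(w_{t+1}))\le9s$. Also, $p(w_0)$ is within distance $4s$ of $x_3\in\mathcal C$.

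By induction, every $p(w_t)$ belongs to $\mathcal C$. Using (5),
$$\mathcal L(w_t)\ge\mathcal L(p(w_t))-h\ge\min_{\mathcal C}\mathcal L-h\ge\mathcal L(x_3)-3h.$$
The second run cannot decrease the loss by $9h$, so by Lemma 4 it accepts. ∎

**Completion of the proof.** We first count gradient evaluations. These counts hold whether or not the estimates are successful.

In both parts, $\Gamma/\varepsilon=O(T^{1/3})$ and $\lambda\ge T^{-2/3}/L$. Each run therefore has $O(T)$ iterations, and the computations (1) cost $O(bT)$.

In (a), Lemma 3 costs $\widetilde O(\varepsilon^{-3})=\widetilde O(T)$. In (b), it costs $\widetilde O((h/\varepsilon)^\theta\varepsilon^{-2})=\widetilde O(T)$ by (3). The search graph has bounded degree, so Algorithm 2 estimates $O(M)=\widetilde O(h^{-d/4})$ values. These cost $\widetilde O(h^{-d/4-2})=\widetilde O(T)$ in total.

By a union bound, everything is successful with probability at least $1-T^{-2}$. On this event the output is accepted. In (a) this follows from $\Gamma>\Delta$ and Lemma 4, and in (b) it is Lemma 6. The squared gradient norm at the output is then at most $100\varepsilon^2$.

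It remains to bound the contribution of failure. In (b), the gradient is bounded by Lemma 1. In (a), (C-2) and (C-4) give $\|\operatorname{grad}\mathcal L(w_0)\|^2\le2L\Delta$. The path has length $O(T^{1/3})$, so (C-5) bounds the squared gradient norm along it by $O(T^{2/3})$. In both cases failure contributes $O(T^{-4/3})=o(\varepsilon^2)$. ∎

## B Proof of Theorem 2

We hide the stationary points at the end of a long, narrow channel. Hidden paths go back to [12, 19]. Our channel repeatedly opens into a chamber with a small outlet. The direction to the outlet is encoded in weakly biased random signs at many scales, as in lower bounds for continuum-armed bandits [20].

Notation in this section is independent of Appendix A. Constants depend only on $d$, and $o(1)$ refers to an integer parameter $J\to\infty$.

### B.1 Construction

**Scales.** Put $m=d-2-k$, so that $k\ge5$ and $m\ge3k/2-2$. With $c_0$ small, set
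$$Q=2^J,\quad K=\lfloor Q^{k/2-2}/J^3\rfloor,\quad \ell=c_0K^{-1/(d-1)},\quad s=\ell/Q,\quad \varepsilon=\ell Q^{-k/2}.$$
Then
$$K\ell\to\infty,\qquad J^2=o(K),\qquad \varepsilon=o(s),\qquad J^3K\ell\varepsilon\le s^2.\tag{6}$$

Fix a smooth $\omega:[0,\infty)\to[0,1]$ that equals $1$ on $[0,2]$, has negative derivative on $(2,8)$, and vanishes on $[8,\infty)$. Write $\omega_r(v)=\omega(|v|/r)$. We first construct a loss in the variable $Z=(y,\tau)\in\mathbb R^{d-1}\times\mathbb R$.

**A folded tube.** Let $t_*=20K\ell$. Embed the cylinder
$$\{(t,x,z)\in\mathbb R\times\mathbb R^m\times\mathbb R^k:\ -\ell\le t\le t_*+\ell,\ |(x,z)|\le30\ell\}$$
smoothly in $\{|y|<1/8\}$. We require the embedding to be the identity for $|t|\le\ell$. We also require it and its inverse to have first derivatives $O(1)$ and second derivatives $O(1/\ell)$.

To obtain it, take a self-avoiding path of $O(K)$ edges in a grid of mesh $1000\ell$ with $O(K^{1/(d-1)})$ vertices per side. Round its corners with rescaled copies of one smooth arc, keeping the curvature at most $1/(100\ell)$. Start in the middle of an edge and carry a parallel normal frame along the curve. The tube fits when $c_0$ is small.

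We use $(t,x,z)$ as coordinates on the tube, and extend functions supported there by zero.

**The channel.** Let $a_1=0$. Draw $a_2,\dots,a_{K+1}\in\mathbb R^m$ and $u_1,\dots,u_K\in\mathbb R^k$ independently and uniformly from the centered balls of radius $\ell$.

For $1\le j\le K$, put $t_j=10(K+j-1)\ell$. *Stage $j$* is the part of the tube where $\mu=(t-t_j)/\ell\in[0,10)$. In this stage define three functions of $t$, using fixed smooth transitions whose derivatives are nonzero in the interior.

- $\pi(t)$ rises from $0$ to $1$ for $\mu\in[1,2]$, equals $1$ on $[2,5]$, and falls to $0$ on $[5,6]$. It vanishes elsewhere.
- $x(t)$ equals $a_j$ until $\mu=7$, moves along the segment to $a_{j+1}$ on $[7,8]$, and then stays there.
- $z(t)$ equals $0$ for $\mu<3$ and $u_j$ on $[3,8]$. It moves along the segment back to $0$ on $[8,9]$, and then stays there.

Extend these functions as constants before the first stage and after the last. Define
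$$V=\omega_s\big(\operatorname{dist}(t,[0,t_*])\big)\;\omega_s(x-x(t))\;\big[(1-\pi(t))\,\omega_s(z-z(t))+\pi(t)\,\omega_\ell(z)\big].\tag{7}$$
The jumps of $z(t)$ occur where $\pi=1$, so $V$ is smooth. We set $z'(t)=0$ at these jumps.

The *exit* is the set where $V>0$ and $t>t_*$. We also put $U(y)=\omega_{s/4}(y)$. Note that $V=1$ on the support of $U$.

**Slopes toward the outlets.** Let $r$ range over $s/2,s,2s,\dots,2\ell$. Let $\Lambda_r$ consist of the points of $(r/\sqrt k)\mathbb Z^k$ of norm at most $2\ell$. For $|u|\le\ell$, let $u^{(r)}\in\Lambda_r$ be a nearest lattice point, so that $|u-u^{(r)}|\le r/2$. Define
$$G_u(z)=\sum_r r\,\omega_r(z-u^{(r)}).$$

Fix a smooth $\nu\ge0$ that is supported in $(0,3)$ and equals $1$ on $[1,2]$. In stage $j$ set
$$H=\omega_\ell(x)\big[\nu(\mu)\,\varepsilon G_0(z)+\nu(\mu-4)\,\varepsilon G_{u_j}(z)\big],\tag{8}$$
and put $H=0$ elsewhere. Then $|H|=O(\varepsilon\ell)$ and $|\nabla H|=O(J\varepsilon)$.

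**The mean loss.** Choose fixed smooth functions $\psi,\varphi\ge0$ with these properties:

- $\psi$ is supported in $[-2,4]$, is nondecreasing up to $2$, and has $\psi'\ge5$ on $[-1,2]$;
- $\varphi$ is supported in $[1,10]$, is nondecreasing up to $5$, and has $\varphi'\ge11+\max|\psi'|$ on $[2,5]$.

They satisfy
$$2\vartheta-\varphi'(\vartheta)-\psi'(\vartheta)\le-1\qquad\text{for }\vartheta\le5.\tag{9}$$

Take a smooth partition of unity $\kappa_0,\kappa_1,\kappa_2$ on $\mathbb R$ with $\kappa_0=1$ outside $(1/2,11)$, $\kappa_1=1$ on $[1,4]$, $\kappa_2=1$ on $[5,10]$, and $\kappa_2=0$ on $(-\infty,4]$. Let $\chi_0$ be a fixed smooth cutoff, supported in $[-1/8,1/8]$ and equal to $1$ near $0$.

Put $p(y)=\sqrt{s^2+|y|^2}$. Let $q$ and $\bar t$ be the functions $\sqrt{s^2+t^2+|x|^2+|z|^2}$ and $t$, multiplied by a cutoff at scale $\ell$. This cutoff vanishes near the boundary of the tube and equals $1$ where $-\ell/2\le t\le t_*+\ell/2$ and $|(x,z)|\le20\ell$. With $\vartheta=\tau/s$, define
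$$F=s^2\big[\vartheta^2-V\varphi(\vartheta)-U\psi(\vartheta)\big]-\chi_0(\tau)H+J^2\varepsilon\big[\kappa_0(\vartheta)p+\kappa_1(\vartheta)q-\kappa_2(\vartheta)\bar t\,\big].\tag{10}$$

**The samples.** A sample $\xi$ consists of independent signs $\xi_{j,r,v}\in\{-1,1\}$, one for each stage $j$, scale $r$ and point $v\in\Lambda_r$, with
$$\mathbb E\,\xi_{j,r,v}=(\varepsilon/r)\,\mathbf 1\{v=u_j^{(r)}\}.$$
Obtain $F_\xi$ from $F$ by replacing the term $\varepsilon G_{u_j}$ in (8) with
$$\sum_r\sum_{v\in\Lambda_r}r^2\,\xi_{j,r,v}\,\omega_r(z-v).$$
Then $\mathbb E F_\xi=F$.

At each scale only $O(1)$ summands are nonzero at a given point. Each has value $O(r^2)$, gradient $O(r)$ and Hessian $O(1)$. These bounds persist after the cutoffs and the change of coordinates. The first term of (10) has bounded derivatives up to order two, and so does the last, by (6). Hence $F_\xi$ and its first two derivatives are $O(J)$ on the unit ball.

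### B.2 Location of the Stationary Points

**Lemma 7** (Two slope bounds).

*(i) If $2s\le|z-u|\le12\ell$, the derivative of $G_u$ at $z$ in the unit direction toward $u$ is at least a constant $c>0$.*

*(ii) For fixed $\delta>0$, if $\delta\le V\le1-\delta$, then $|\nabla V|\ge c_\delta/\ell$.*

*Proof.* (i) The term at scale $r$ has nonzero gradient only when $|z-u^{(r)}|>2r$. In that case $|u-u^{(r)}|\le|z-u^{(r)}|/4$, so the directions from $z$ to $u$ and to $u^{(r)}$ have inner product at least $1/2$. Every term therefore contributes nonnegatively. Some scale has $|z-u|/r\in[3,6]$. For this scale $|z-u^{(r)}|/r\in[2.5,6.5]$, where $-\omega'$ is bounded below.

(ii) Each of the three factors in (7) is at least $\delta$, and one is at most $1-\delta/3$. If it is the first, differentiate in $t$. The other factors do not depend on $t$ there. If it is the second, differentiate in $x$.

Otherwise let $W$ denote the third factor. For $|z|\ge2\ell$ we have $W=\pi\,\omega_\ell(z)$. For $|z|\le2\ell$ we have $1-W=(1-\pi)(1-\omega_s(z-z(t)))$. In either product, both factors are bounded away from $0$ and one is bounded away from $1$. If that factor involves $\pi$, differentiate in $t$, noting that $x(t)$ and $z(t)$ are constant when $0<\pi<1$. Otherwise differentiate in $z$. ∎

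**Lemma 8** (Large gradient outside the exit). *For large $J$, if $|Z|\le1/2$ and $y$ is not in the exit, then $|\nabla F(Z)|\ge c\varepsilon$.*

*Proof.* We may assume $|\partial_\tau F|\le\varepsilon$. Dividing this derivative by $s$ and using (6) gives
$$2\vartheta-V\varphi'(\vartheta)-U\psi'(\vartheta)=o(1).\tag{11}$$
In particular $-2\le\vartheta\le10$, so $\chi_0(\tau)=1$. There are four cases.

*Case 1: $\vartheta\le4$ and $|y|\le20s$.* If $U=1$, then $V=1$, and (9) contradicts (11). Hence $|y|>s/2$. In this region $H=0$, $p=q$ and $\kappa_0+\kappa_1=1$. In the direction $-y/|y|$, both $U$ and $V$ are nondecreasing, and $p$ decreases at rate at least $1/3$. Thus $|\nabla F|\ge J^2\varepsilon/3$.

*Case 2: $\vartheta<1$ and $|y|>20s$.* Here $U=0$ and $\varphi=\varphi'=0$, so (11) gives $\vartheta=o(1)$. Consequently $\nabla_yF=J^2\varepsilon\nabla p-\nabla H$. Its norm is at least $J^2\varepsilon/2-O(J\varepsilon)$.

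*Case 3: $4<\vartheta<5$.* Equation (11) gives $V=(2\vartheta+o(1))/\varphi'(\vartheta)$, which is bounded away from $0$ and $1$. The value $\varphi(\vartheta)$ is bounded below. On the support of $V$, the gradients of $q$ and $\bar t$ are $O(1)$. By Lemma 7(ii) and (6),
$$|\nabla_yF|\ge cs^2/\ell-O(J^2\varepsilon)\ge\varepsilon.$$

*Case 4: either $5\le\vartheta\le10$, or $1\le\vartheta\le4$ and $|y|>20s$.* The term $U\psi$ vanishes, and (11) forces $V>0$. Since $y$ is not in the exit, $t\le t_*$. The part of $F$ that depends on $y$ is, in the two alternatives respectively,
$$-s^2\varphi(\vartheta)V-H-J^2\varepsilon t\qquad\text{or}\qquad -s^2\varphi(\vartheta)V-H+J^2\varepsilon q.\tag{12}$$

Suppose first that $\pi'(t)\ne0$ and $|z-z(t)|>2s$. Let $Y$ be the unit vector in the $z$ coordinates that points toward $z(t)$. Both bumps in the last factor of (7) are nondecreasing along $Y$. For $\omega_\ell$ this uses $|z(t)|\le\ell$. Thus $YV\ge0$.

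Since $V>0$, we have $|z-z(t)|\le9\ell$ and $\omega_\ell(x)=1$. Lemma 7(i) and (8) give $YH\ge c\varepsilon$. Moreover $Yt=0$, and $|Yq|=O(1/K)$ because $t\ge10K\ell$. Both expressions in (12) therefore have $Y$-derivative at most $-c\varepsilon/2$.

In all remaining situations, use the bounded vector field
$$X=\partial_t+x'(t)\cdot\partial_x+z'(t)\cdot\partial_z.$$
Either $\pi'=0$, or $|z-z(t)|\le2s$ and both bumps in the last factor of (7) equal $1$. Also $z'=0$ whenever $\pi>0$. It follows that $XV=0$ for $0\le t\le t_*$, and $XV\ge0$ for $t<0$. The first expression in (12) thus has $X$-derivative at most $-J^2\varepsilon+O(J\varepsilon)$.

For the second expression, $V>0$ and $|y|>20s$ imply $t\ge8s$. Before the first stage we have $|x|,|z|\le8s$, which gives $Xq\ge1/2$. Within the stages, $Xq=1+O(1/K)$. The $X$-derivative is therefore at least $J^2\varepsilon/2-O(J\varepsilon)$. ∎

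### B.3 The Exit Is Hard to Find

Put $n=\lfloor Q^k/J\rfloor$ and $N=\lfloor Kn/10\rfloor$.

**Lemma 9.** *Consider an algorithm making at most $N$ queries to the gradients $\nabla F_\xi$, with arbitrary reuse of samples. It queries the exit with probability at most $1/10+o(1)$. The probability includes the random choice of the $a_j$ and $u_j$.*

*Proof.* Fix a stage $j$ that receives at most $N/K\le n/10$ queries in expectation. By Markov's inequality, it receives more than $n$ queries with probability at most $1/10$.

Define a *cut oracle* by replacing $V$ with a function $V^\circ$ and keeping the samples unchanged. Let $V^\circ=V$ for $t\le t_j+5\ell$. For $t_j+5\ell\le t\le t_j+6\ell$, let
$$V^\circ=\omega_s(x-a_j)\,\pi(t)\,\omega_\ell(z),$$
and let $V^\circ=0$ afterwards. This function is smooth and does not depend on $u_j$ or on $a_{j+1},\dots,a_{K+1}$.

The two oracles agree except at points of the following two types:

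- **(I)** $y$ lies in stage $j$ and $|z-u_j|\le8s$;
- **(II)** $y$ lies in the tube, $t\ge t_j+8\ell$ and $|x-x(t)|\le8s$.

Every exit point has type (II). Couple the real run and the cut run by using the same randomness. Their queries coincide up to and including the first query of either type. It is therefore enough to show that two events have probability $o(1)$ in the cut run: a query of type (II), and a query of type (I) among the first $n$ queries to stage $j$.

*Type (II).* The cut run is independent of $a_{j+1},\dots,a_{K+1}$. For $t\ge t_j+8\ell$, the vector $x(t)$ is a convex combination of at most two of these vectors, with weights determined by $t$. One weight is at least $1/2$. A given query thus has type (II) with probability at most $(16/Q)^m$. Since $m\ge3k/2-2$, the total probability is at most $N(16/Q)^m=O(J^{-4})$.

*Type (I).* Stop the cut run after its $n$th query to stage $j$, if it makes that many. Condition on all randomness other than $u_j$ and the signs of stage $j$. At a query to this stage, reveal the signs $\xi_{j,r,v}$ of the queried sample for which $|z-v|\le8r$. These determine the answer.

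Let $P_u$ be the law of this transcript when $u_j=u$. Let $P_\circ$ be its law when all signs of stage $j$ are unbiased. The law $P_\circ$ does not depend on $u$.

The relative entropy of an unbiased sign with respect to a sign of mean $\delta\le1/2$ is $-\frac12\log(1-\delta^2)\le\delta^2$. A sign that has already been revealed contributes nothing further. A biased sign at scale $r$ can be revealed only when $|z-u|\le9r$. The chain rule for relative entropy, averaged over the uniform vector $u$, gives
$$\mathbb E_u\,\mathrm{KL}(P_\circ\,\|\,P_u)\le n\sum_r\Big(\frac\varepsilon r\Big)^2\Big(\frac{9r}\ell\Big)^k=O\Big(\frac{n\varepsilon^2}{\ell^2}\Big)=O(1/J).$$
The sum is geometric and is dominated by the largest scale, because $k>2$.

Under $P_\circ$, the probability of a query of type (I), averaged over $u$, is at most $n(8/Q)^k=O(1/J)$. Pinsker's inequality and Jensen's inequality show that its average probability under $P_u$ is $O(J^{-1/2})$. ∎

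### B.4 Transfer to the Sphere

For $1/4\le|Z|\le1/2$, every sample satisfies
$$F_\xi=F=\tau^2+J^2\varepsilon\,\kappa_0(\tau/s)\,p(y),$$
and $\langle\nabla F,Z\rangle\ge c\varepsilon$. To see the inequality, note that if $|\tau|\ge s/2$, the inner product is at least $s^2/2-O(J^2\varepsilon)$, which exceeds $\varepsilon$ by (6). If $|\tau|<s/2$, then $\kappa_0=1$ and $|y|\ge1/5$, so the term containing $p$ suffices.

Write points of $\mathbb S^d$ as $(Z,w')$ with $|Z|^2+w'^2=1$. Let $\chi$ be smooth and nonincreasing, equal to $1$ on $[0,1/3]$ and to $0$ on $[1/2,1]$. For $w'\ge0$ put
$$\mathcal L(Z,w';\xi)=J^{-2}\big[\chi(|Z|)(F_\xi(Z)-2)-(1-\chi(|Z|))\,w'\big],$$
and extend this function oddly in $w'$.

For $|Z|\ge1/2$ the loss equals $-w'/J^2$, so it is smooth on the whole sphere. Its values, Riemannian gradients and Riemannian Hessians are $O(1/J)$, uniformly in $\xi$. For large $J$, conditions (C-1)–(C-5) therefore hold with the prescribed $L,\sigma,\Delta$, from any starting point.

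We now bound the gradient of the mean loss in three regions.

- For $|Z|\ge1/2$, its norm is $|Z|/J^2$.
- For $1/3\le|Z|\le1/2$, work on the upper hemisphere. Both $F-2$ and $-\sqrt{1-|Z|^2}$ have radial derivative at least $c\varepsilon$. The derivative of the cutoff contributes $\chi'\,(F-2+w')\ge0$. Hence the gradient norm is at least $c\varepsilon/J^2$. The lower hemisphere is symmetric.
- For $|Z|\le1/3$, Lemma 8 gives the same bound unless $y$ lies in the exit.

A gradient evaluation on the sphere can be simulated with at most one query to $\nabla F_\xi$. Choose the least sufficiently large $J$ with $N\ge T+1$, and treat the output as one additional query. By Lemma 9, averaged over the instances,
$$\mathbb E\|\operatorname{grad}\mathcal L(\widetilde w)\|^2\ge c\,\varepsilon^2/J^4.$$
Some fixed instance therefore satisfies the same bound. Finally,
$$T=Q^{(3k-4)/2+o(1)},\qquad \varepsilon^2=Q^{-k-(k-4)/(d-1)+o(1)}=Q^{-(kd-4)/(d-1)+o(1)}.$$
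Thus $c\,\varepsilon^2/J^4\ge T^{-\bar\beta_d-o(1)}$, which proves Theorem 2. ∎
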